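\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adversarial Training with the Right Norm Matches Every Learner\\ in a Gaussian Model of Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng et al.\ explain the benefit of adversarial training for transfer learning in a two-class model where $\ell_2$ attacks exploit unequal signal strengths and $\ell_\infty$ attacks exploit sparsity. We ask which kinds of knowledge about a task can be exploited by \emph{some} attack. For Gaussian tasks of a common signal strength, the answer is all of them. For every learning algorithm that treats the two labels alike, there is a norm such that adversarial training in that norm has clean test error at most that of the algorithm plus $\tilde O(n^{-1/6})$, on every task and in every dimension. Here $n$ is the sample size, and the radius is the largest one that admits a nonzero classifier. With a vanishing fraction of extra samples, the excess risk is matched up to a factor $1+o(1)$ whenever it is much larger than $(\log n)/n$. The result on test error extends to signal strengths of bounded ratio when the dimension is much larger than $n$. If the radius is fixed in advance, these statements fail, but the excess risk can still be matched up to constants. It follows that whatever a transfer method extracts from source data can be stored in a norm.
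\end{abstract}

\section{Introduction}

Models that are adversarially trained on source data often transfer better than models trained in the usual way \cite{salman,utrera}. Deng, Zhang, Vodrahalli, Kawaguchi and Zou \cite{deng} study this effect for binary tasks whose class means lie in a common subspace. They train a linear classifier on each source task and extract a representation by a singular value decomposition (SVD). Their analysis identifies two situations in which adversarial training helps. An $\ell_2$ attack discards weak tasks, which is useful when signal strengths vary. An $\ell_\infty$ attack discards weak coordinates, which is useful when the means are sparse.

In both cases one structure is paired with one attack. This suggests a question: \emph{which structures have an attack that exploits them, and how fully?} The means might lie on a curved manifold, in a union of subspaces, or in a finite set with no pattern. One would expect most such structures to be out of reach. Adversarial training of a linear classifier is a convex problem, its only design parameter is a symmetric convex body, and in regression convex penalties cannot fully exploit even very simple priors \cite{celentano}.

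Our \textbf{first contribution} is to show that no structure is out of reach, provided that the tasks have a common signal strength, or have comparable strengths in high dimension. For every symmetric distribution of tasks we write down a norm for which adversarial training is asymptotically Bayes optimal. We then remove the distribution: each symmetric learning algorithm is matched, on all tasks simultaneously, by adversarial training in a single norm. In the language of decision theory, these procedures form an asymptotically complete class.

Our \textbf{second contribution} concerns the radius. The results above choose it from the data, by a rule with no tuning parameter. We show that this cannot be avoided: with a radius fixed in advance, every attack loses a constant amount to a James--Stein estimator on some task. A fixed radius does suffice to match every learner up to constant factors.

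Our \textbf{third contribution} is to apply these results to transfer. Any transfer method can be replaced by adversarial training on the target in a norm computed from the source data. On the source side, adversarial training followed by an SVD matches any estimator of the representation, up to constants and an additive term, once the attack may couple the tasks.

\paragraph{Related Work}
The equivalence of robustness and dual-norm regularization for linear classifiers is classical \cite{xu}. Vilucchio et al.\ \cite{vilucchio} fix the attack and look for a good regularizer, whereas we design the attack. Leong et al.\ \cite{leong} find the best homogeneous regularizer for a distribution under a variational criterion, which is different from estimation risk.

The closest optimality results that we know concern priors with independent coordinates in proportional asymptotics. For a balanced Gaussian mixture with an isotropic Gaussian prior, strong ridge regularization attains the Bayes error \cite{mignacco}. Hu and Lu \cite{hu} show that sorted $\ell_1$ norms realize, in the limit, every odd, nondecreasing and $1$-Lipschitz coordinatewise denoiser. After rescaling, this points to the special case of our result for independent coordinates. We allow arbitrary dependence and dimension, give finite-sample bounds, and compare risks task by task. For general priors, the posterior mean is a penalized least squares estimator \cite{gribonval}, but the penalty need not be convex. Convex penalties are strictly suboptimal in regression unless a smoothed prior is log-concave \cite{celentano,tan}. That barrier comes from the nonexpansiveness of proximal maps. We avoid it because a classifier depends only on a direction.

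Our proofs borrow several ideas. The completeness of Bayes rules is due to Wald \cite{wald}, and we adapt it using Ky Fan's inequality \cite{fan}. Our norm is a variant of the support function of an $L_q$ centroid body \cite{lutwak}. We also use Gaussian sample cloning followed by selection \cite{nemirovski}, concentration of posterior overlaps \cite{barbier}, estimation on nets \cite{lecam,birge}, and atomic norms \cite{crpw}. We take the model from \cite{deng} but use none of its results.

\section{Preliminaries and model setup}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $\bar\mu=\mu/\|\mu\|$. The dual of a seminorm $N$ is $N^*(\beta)=\sup\{\ip{\beta}{\delta}:N(\delta)\le1\}$. A norm is \emph{smooth} if it is continuously differentiable away from $0$. For $W,B\in\R^{p\times r}$ with orthonormal columns, $\|\sin\Theta(W,B)\|_F=\|(I-WW^\top)B\|_F$. The standard normal distribution function is $\Phi$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $\rho$ and $\alpha$ below.

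\paragraph{Data generating processes.}
A task is a vector $\mu\in\R^p$, with $p\ge3$. Its examples are i.i.d.\ pairs $(x,y)$, where $y$ is uniform on $\{-1,1\}$ and
\[
x=y\mu+\eta,\qquad \eta\sim\cN(0,\rho^2I_p)\ \text{independent of }y.
\]
This is the model of \cite{deng} with Gaussian noise. As in their Assumption 1, signal strengths are of constant order. For a fixed $\alpha\in(0,1]$, the tasks lie in
\[
\Xi=\{\mu\in\R^p:\alpha\le\|\mu\|\le1\}.
\]
For a sample of size $n$, put $\hat\mu=\frac1n\sum_iy_ix_i$ and
\[
s=\sqrt n/\rho,\qquad R=\sqrt{s^2+p},\qquad \tau=(1-\alpha)\,s/R .
\]
The term $\tau$ will be the price of not knowing the signal strength. \emph{It is zero if $\alpha=1$, and it tends to zero for any $\alpha$ if $p/n\to\infty$.} We assume throughout that $n\ge n_0(\rho,\alpha)$.

\paragraph{Loss functions.}
Following \cite{deng}, a vector $\beta$ with $\|\beta\|\le1$ suffers the loss $-y\ip\beta x$. A \emph{learner} $\cA$ is any randomized map from a sample to such a vector. Its excess risk is
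\[
\cR_\mu(\cA)=\|\mu\|-\E\ip\beta\mu .
\]
For unit outputs this equals $\frac12\|\mu\|\,\E\|\beta-\bar\mu\|^2$. We also consider algorithms that output an arbitrary classifier $f:\R^p\to\{-1,1\}$. Their clean test error is $\err_\mu(\cA)=\Prob(f(x)\ne y)$, where a vector $\beta$ stands for the classifier $\mathrm{sign}\ip\beta x$.

An algorithm is \emph{symmetric} if it performs equally on $\mu$ and $-\mu$. This holds whenever flipping all labels flips its output. Without symmetry, Theorems \ref{thm:risk} and \ref{thm:err} hold with the performance averaged over $\pm\mu$.

\paragraph{Problem setup.}
Adversarial training with a seminorm $N$ and a radius $\varepsilon>0$ returns
\begin{equation}\label{eq:at}
\hat\beta_{N,\varepsilon}\in\operatorname*{argmin}_{\|\beta\|\le1}\ \max_{N(\delta_i)\le\varepsilon}\ \frac1n\sum_{i=1}^n-y_i\ip{\beta}{x_i+\delta_i}
=\operatorname*{argmax}_{\|\beta\|\le1}\ \big\{\ip\beta{\hat\mu}-\varepsilon N^*(\beta)\big\}.
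\end{equation}
For the $\ell_2$ and $\ell_\infty$ norms this is Step 1 of Algorithm 2 in \cite{deng}. Given an algorithm $\cA$, we look for one $N$, chosen before the sample is seen, that performs as well as $\cA$ on every $\mu\in\Xi$.

\section{Adversarial Training Matches Every Learner}

We first describe the choice of radius and construct a norm from a distribution of tasks. We then compare with an arbitrary learner, and finally turn to fixed radii.

\subsection{Training algorithm and the norm of a task distribution}

If $\varepsilon>N(\hat\mu)$, the only solution of \eqref{eq:at} is $0$. At the \emph{critical radius} $\varepsilon=N(\hat\mu)$, the solutions for a smooth norm are the nonnegative multiples of $\nabla N(\hat\mu)$ in the unit ball.

\begin{algorithm}[h]
\caption{Adversarial Training at the Critical Radius}\label{alg:crit}
\textbf{Input:} $\{(x_i,y_i)\}_{i=1}^n$ and a smooth norm $N$

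Step 1: Set $\varepsilon=N(\hat\mu)$.

Step 2: Let $\hat\beta_N=\nabla N(\hat\mu)/\|\nabla N(\hat\mu)\|$ be the solution of \eqref{eq:at} of unit length.

\textbf{Return} $\hat\beta_N$.
\end{algorithm}

Equivalently, $\hat\beta_N$ maximizes $\ip\beta{\hat\mu}/N^*(\beta)$, the average signed $N$-distance from the training points to the decision boundary. It is also the limit of $\hat\beta_{N,\varepsilon}$ as $\varepsilon\uparrow N(\hat\mu)$.

The statistic $Y=s\hat\mu\sim\cN(s\mu,I_p)$ is sufficient. Every learner is therefore equivalent to a randomized function of $Y$, which we call a \emph{rule at level $s$}. A rule is \emph{directional} if it uses only $U=Y/\|Y\|$. Algorithm \ref{alg:crit} is directional, so we first compare it with the best directional rule.

Let $\pi$ be a probability measure on $\Xi$ that is invariant under $\mu\mapsto-\mu$. Define
\[
\Psi(t)=\int_0^\infty u^{p-2}e^{-u^2/2+sut}\,du,\qquad
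t_*=\frac{s+(5/\alpha)\sqrt{\log s}}{R},\qquad
q=\frac{t_*\Psi'(t_*)}{\Psi(t_*)} .
\]
Let $\psi(t)=\Psi(t)^{1/q}$ for $t\le t_*$, and $\psi(t)=\psi(t_*)\,t/t_*$ for $t>t_*$. The norm of $\pi$ is
\begin{equation}\label{eq:norm}
N_\pi(\delta)=\|\delta\|\left(\int\psi\Big(\frac{\ip\delta\mu}{\|\delta\|}\Big)^{q}\,e^{-s^2\|\mu\|^2/2}\,d\pi(\mu)\right)^{1/q},\qquad N_\pi(0)=0.
\end{equation}

\begin{lemma}\label{lm:bayes}
The function $N_\pi$ is a smooth norm. For every directional rule $b$ at level $s$,
\[
\int\cR_\mu(\hat\beta_{N_\pi})\,d\pi(\mu)\le\int\cR_\mu(b)\,d\pi(\mu)+C\Big(\frac{\log n}{n}+\tau\Big).
\]
\end{lemma}

\begin{remark}
The exponent satisfies $q\gtrsim n$, so \eqref{eq:norm} is a soft maximum over tasks: a perturbation is expensive when it correlates with a likely task. The derivative $\Psi'$ gives the likelihood of $U$. Hence $\nabla N_\pi(U)$ is essentially proportional to the posterior mean plus a multiple of $U$. A nonnegative multiple makes $N_\pi$ convex, and a small one makes it accurate. Our choice of $q$ achieves both.
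\end{remark}

\subsection{How a single norm matches a given learner}

A general learner also sees the length of $\hat\mu$. The next lemma replaces this information by a few additional samples.

\begin{lemma}\label{lm:scale}
For every rule $\cA$ at level $s'<s$, there is a directional rule $b$ at level $s$ such that, for all $\mu\in\Xi$,
\[
\sqrt{\cR_\mu(b)}\le\sqrt{\cR_\mu(\cA)}+C\sqrt{\frac{\log s}{s^2-s'^2}}+C\tau .
\]
\end{lemma}

Lemma \ref{lm:bayes} controls only an average over tasks. A fixed-point argument in $\pi$ turns it into a bound for each task and gives our main results.

\begin{theorem}[Excess risk]\label{thm:risk}
Let $\cA$ be any symmetric learner that uses $n'<n$ examples. There is a smooth norm $N$ such that Algorithm \ref{alg:crit}, run on $n$ examples, satisfies
\[
\cR_\mu(\hat\beta_N)\le\left(\sqrt{\cR_\mu(\cA)}+C\sqrt{\frac{\log n}{n-n'}}\right)^2+C\tau\qquad\text{for all }\mu\in\Xi .
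\]
\end{theorem}

\begin{theorem}[Test error]\label{thm:err}
Let $\cA$ be any symmetric algorithm that maps $n$ examples to a classifier, linear or not. There is a smooth norm $N$ such that Algorithm \ref{alg:crit}, run on $n$ examples, satisfies
\[
\err_\mu(\hat\beta_N)\le\err_\mu(\cA)+C\Big(\frac{\log^2n}{n}\Big)^{1/6}+C\tau\qquad\text{for all }\mu\in\Xi .
\]
Moreover, for every symmetric $\pi$, the norm $N_\pi$ satisfies this bound on average over $\mu\sim\pi$ against all algorithms, including the Bayes optimal one.
\end{theorem}

\noindent\textbf{Adversarial training v.s.\ an arbitrary learner:}
Take $\alpha=1$ and $n'=(1-\gamma)n$. Theorem \ref{thm:risk} gives $\cR_\mu(\hat\beta_N)\le(1+o(1))\cR_\mu(\cA)$ whenever $\gamma n\cR_\mu(\cA)/\log n\to\infty$. The learner $\cA$ may be minimax over an arbitrary symmetric set of tasks, in which case its sharp constant is retained. It may also adapt to many structures at once, in which case a single norm does so too.

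For example, suppose that $\mu$ has $k$ nonzero entries, each of magnitude at least $1/(2\sqrt k)$, with $k/\log n\to\infty$ and $k\log p=o(n)$. Hard thresholding finds the support and has excess risk $(1+o(1))k\rho^2/(2n)$. Letting $\gamma\to0$ slowly, we see that some attack achieves the same value. It pays neither a factor $\log p$ nor the shrinkage bias of the soft thresholding that an $\ell_\infty$ attack performs.

\subsection{How much is lost with a fixed radius}

In \cite{deng} the radius does not depend on the sample. With such a radius every learner can still be matched up to constants, and no term $\tau$ appears.

\begin{theorem}[Fixed radius]\label{thm:fixed}
Let $\Xi_0\subseteq\Xi$ be nonempty, and let $\cA$ be any learner that uses $n'\le\alpha^2n/256$ examples. There is a finite symmetric set $\cC\subseteq\{\pm\bar\mu:\mu\in\Xi_0\}$ such that, for $N(\delta)=\max_{\theta\in\cC}\ip\theta\delta$ and $\varepsilon=\alpha/2$,
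\[
\cR_\mu(\hat\beta_{N,\varepsilon})\lesssim\cR_\mu(\cA)+\frac{\log(2+(1-\alpha)n)}{n}\qquad\text{for all }\mu\in\Xi_0 .
\]
The bound still holds if the unit ball in \eqref{eq:at} is replaced by a closed subset of it that contains $\cC$.
\end{theorem}

The next result shows that the sharp statements need a data-dependent radius. It also shows that the term $\tau$ cannot be deleted from Theorem \ref{thm:risk}.

\begin{proposition}\label{prop:lower}
In each of the following cases there are $c>0$, dimensions $p=p_n$, and symmetric learners $\cA_n$ using $n$ examples, such that the claim holds for all large $n$.

(a) Let $\alpha=1$. For every seminorm $N$ and every fixed $\varepsilon$, some $\mu\in\Xi$ has $\cR_\mu(\hat\beta_{N,\varepsilon})\ge\cR_\mu(\cA_n)+c$.

(b) Let $\alpha=1/4$. Here $p_n\asymp n$, and for every smooth norm $N$, some $\mu\in\Xi$ has $\cR_\mu(\hat\beta_N)\ge\cR_\mu(\cA_n)+c$.

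\noindent Both claims remain true if $\cA_n$ is given only $n-o(n)$ examples.
\end{proposition}

\section{Transfer Learning and Representation Learning}

A transfer method receives source data $S$, labeled or unlabeled, together with an independent target sample. Once $S$ is fixed, it is simply an algorithm for the target task. Theorem \ref{thm:err} therefore gives the following at once.

\begin{corollary}\label{cor:transfer}
Let $\cA$ be a transfer method that uses $n$ target examples and is symmetric for each $S$. For every $S$ there is a smooth norm $N_S$, which does not depend on the target task or its sample, such that
\[
\err_\mu(\hat\beta_{N_S})\le\err_\mu(\cA\mid S)+C\Big(\frac{\log^2n}{n}\Big)^{1/6}+C\tau\qquad\text{for every target }\mu\in\Xi .
\]
\end{corollary}

\begin{remark}
Fixed-feature transfer is an exact instance. If $N(\delta)=\|W^\top\delta\|$ and $\varepsilon<N(\hat\mu)$, then \eqref{eq:at} returns the normalized projection of $\hat\mu$ onto the columns of $W$. This is the classifier obtained in \cite{deng} by freezing $W$ and training the last layer. The corollary says that fine-tuning, pseudo-labeling and nonlinear features can also be replaced by a choice of attack.
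\end{remark}

We now turn to the source side. There are $T$ tasks $\mu_t=Ba_t$ with $n$ examples each, where $B\in\R^{p\times r}$ has orthonormal columns. Let $\mathcal G_K$ be the set of matrices $G=[\mu_1,\dots,\mu_T]$ of rank $r$ that have unit columns and singular values satisfying $\sigma_1(G)\le K\sigma_r(G)$. We let the tasks share one attack budget.

\begin{algorithm}[h]
\caption{Joint Adversarial Learning of a Linear Representation}\label{alg:joint}
\textbf{Input:} $T$ source samples, a seminorm $N$ on $\R^{p\times T}$, a radius $\varepsilon$

Step 1: Let $\hat G=[\hat\beta_1,\dots,\hat\beta_T]$ minimize, subject to $\|\beta_t\|\le1$ for all $t$,
\[
\max_{N([\delta_1,\dots,\delta_T])\le\varepsilon}\ \sum_{t=1}^T\frac1n\sum_{i=1}^n-y_i^{(t)}\ip{\beta_t}{x_i^{(t)}+y_i^{(t)}\delta_t}.
\]

Step 2: Let $\hat W^{adv}$ consist of the top $r$ left singular vectors of $\hat G$.

\textbf{Return} $\hat W^{adv}$.
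\end{algorithm}

When $N$ is the largest $\ell_2$ or $\ell_\infty$ norm of a column, these are the first two steps of Algorithm 2 in \cite{deng}.

\begin{corollary}\label{cor:rep}
Let $\tilde W$ be any estimator of $B$, with $r$ orthonormal columns, that uses $\lfloor n/512\rfloor$ examples per task. There is a seminorm $N$ such that Algorithm \ref{alg:joint} with $\varepsilon=\sqrt T/2$ satisfies, for every $G\in\mathcal G_K$,
\[
\E\|\sin\Theta(\hat W^{adv},B)\|_F^2\lesssim K^4\,\E\|\sin\Theta(\tilde W,B)\|_F^2+K^2\,\frac{r^2}{n}.
\]
\end{corollary}

The last term is the square of the term $r/\sqrt n$ in Lemma 1 and Theorem 2 of \cite{deng}. Down to that level, any structure of $B$ that some estimator can exploit is also exploited by adversarial training followed by an SVD.

\section{Discussion}

In this model, the choice of an attack is as expressive as the choice of a learning algorithm. The pairing of sparsity with $\ell_\infty$ is one case of a general correspondence, given by \eqref{eq:norm}. This also bears on explanations of why robust models transfer well. Since every structure has a suitable attack, such an explanation has to show why the structure of real data suits the particular attacks in use.

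\textbf{Limitations.}
Our norms depend on $n$ and $\rho$, and we do not claim that they can be evaluated efficiently. The norm $N_\pi$ is explicit, but the distribution $\pi$ that matches a given learner comes from an existence theorem. We assume isotropic Gaussian noise and signal strengths of bounded ratio, which excludes the diverging strengths in Assumption 2 of \cite{deng}. All guarantees concern clean performance. We do not know whether the exponent $1/6$ in Theorem \ref{thm:err} is optimal.

\newpage
\appendix
\noindent\textbf{\Large Appendix}

\paragraph{Outline}
Sections \ref{app:bayes} and \ref{app:scale} prove the two lemmas, and Sections \ref{app:risk} and \ref{app:err} deduce Theorems \ref{thm:risk} and \ref{thm:err}. Sections \ref{app:fixed} to \ref{app:lower} are independent of these and treat the remaining results.

Throughout, $Y=s\mu+g$ with $g\sim\cN(0,I_p)$, and $s$ is larger than a suitable constant. Put
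\[
R_\mu=(\E\|Y\|^2)^{1/2}=\sqrt{s^2\|\mu\|^2+p},\qquad D=|\ip g\mu|+\big|\|Y\|-R_\mu\big| .
\]
For $\mu\in\Xi$ we have
\begin{equation}\label{eq:R}
\|\mu\|R\le R_\mu\le R,\qquad R-R_\mu\le2\tau s .
\end{equation}
The variable $\|Y\|$ is a $1$-Lipschitz function of $g$. Its variance is therefore at most $1$, and $|\E\|Y\|-R_\mu|\le1$. Gaussian concentration gives
\begin{equation}\label{eq:D}
\Prob(D>2u+1)\le4e^{-u^2/2}\quad(u\ge0),\qquad\text{and hence}\qquad\Prob(D>5\sqrt{\log s})\le4s^{-2}.
\end{equation}
A competing learner may be assumed to have unit outputs. Indeed, replacing $\beta$ by a random unit vector with mean $\beta$ does not change the excess risk.

\section{Proof of Lemma \ref{lm:bayes}}\label{app:bayes}

\begin{proof}
\emph{Step 1: the function $\Psi$.}
Let $\ell(t)$ and $v(t)$ be the mean and variance of the density proportional to $u^{p-2}e^{-u^2/2+sut}$ on $(0,\infty)$. Then $\Psi'/\Psi=s\ell$ and $\ell'=sv$. The Brascamp--Lieb inequality \cite{bl} implies that a density $e^{-\phi}$ with $\phi''\ge1$ has variance at most $1$. Hence $0\le\ell'\le s$. Integration by parts gives $\ell^2+v=st\ell+p-1$, so that $\ell(\ell-st)\ge p-2\ge1$. It follows that
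\begin{equation}\label{eq:ell}
\ell(t)\ge\max\{st,\sqrt{p-2}\}\quad(t\ge0),\qquad\ell(t)\ge\frac1{1+s}\quad(t\ge-1).
\end{equation}
For large $s$ we have $s/R\le t_*\le2s/R$. Thus $\ell(t_*)\ge\max\{s^2/R,\sqrt{p/3}\}\ge R/\sqrt6$, and $q=st_*\ell(t_*)\ge s^2/\sqrt6>1$.

\emph{Step 2: $N_\pi$ is a smooth norm.}
The function $\Psi^{1/q}$ is positive, increasing and log-convex, hence convex. By the choice of $q$, its tangent line at $t_*$ passes through the origin, and $\psi$ follows this line beyond $t_*$. So $\psi$ is positive, increasing, convex and continuously differentiable. Define $\kappa(t)=\psi(t)/\psi'(t)-t$. Then
\begin{equation}\label{eq:kappa}
\kappa(t)=\frac{t_*\ell(t_*)}{\ell(t)}-t\ge t_*-t\quad(t\le t_*),\qquad\kappa(t)=0\quad(t\ge t_*).
\end{equation}
Writing $\psi$ as the supremum of its tangent lines, we get
\[
N_\mu(\delta):=\|\delta\|\,\psi\Big(\frac{\ip\delta\mu}{\|\delta\|}\Big)=\sup_{t\in\R}\ \psi'(t)\big(\ip\delta\mu+\kappa(t)\|\delta\|\big).
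\]
Since $\kappa\ge0$, each $N_\mu$ is convex and positively homogeneous. It is also positive away from $0$. Minkowski's inequality in $L_q$ shows that $N_\pi$ is subadditive, and $N_\pi$ is even because $\pi$ is symmetric. At a unit vector $U$, with $t=\ip U\mu$,
\begin{equation}\label{eq:grad}
\nabla(N_\pi^q)(U)=\int(\psi^q)'(t)\,\big(\mu+\kappa(t)U\big)\,e^{-s^2\|\mu\|^2/2}\,d\pi(\mu).
\end{equation}
The integrand is continuous in $(U,\mu)$, so $N_\pi$ is a smooth norm.

\emph{Step 3: comparison with the posterior mean.}
Let $\mu\sim\pi$, $U=Y/\|Y\|$ and $t=\ip U\mu$. In polar coordinates, the density of $U$ given $\mu$ is a constant times
\[
\int_0^\infty u^{p-1}e^{-\|uU-s\mu\|^2/2}\,du=e^{-s^2\|\mu\|^2/2}\,\Psi'(t)/s .
\]
Put $\omega=(\psi^q)'/\Psi'$. Then $\omega=1$ for $t\le t_*$. For $t>t_*$, convexity gives $\psi\le\Psi^{1/q}$ and $\psi'\le(\Psi^{1/q})'$, so $0<\omega\le1$. By \eqref{eq:grad} and Bayes' formula, $\hat\beta:=\hat\beta_{N_\pi}$ equals $V/\|V\|$, where
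\[
V=\E\big[\omega(t)(\mu+\kappa(t)U)\mid U\big].
\]
Let $m=\E[\mu\mid U]$, $\bar\kappa=\E[\kappa(t)\mid U]$ and $P_U=\Prob(t>t_*\mid U)$. By \eqref{eq:kappa},
\[
\|V-m\|\le\bar\kappa+P_U,\qquad\|V\|\ge\ip VU=\E[\omega(t)(t+\kappa(t))\mid U]\ge t_*(1-P_U).
\]
Every directional rule has $\E\ip b\mu\le\E\|m\|$. It is therefore enough to bound the mean of $\Delta=\|m\|-\ip{\hat\beta}m$.

If $m=0$, then $\Delta=0$. Otherwise let $\bar m=m/\|m\|$. Since $\ip{\bar m-\hat\beta}{V}\le0$,
\[
\Delta=\ip{\bar m-\hat\beta}{m}\le\|\bar m-\hat\beta\|\,\|m-V\|\le\min\Big\{2,\frac{2\|m-V\|}{\|V\|}\Big\}\|m-V\| .
\]
If $P_U\ge1/2$, then $\Delta\le2\le4P_U$. If $\bar\kappa\le P_U$, the display gives $\Delta\le4P_U$. In the remaining case it gives $\Delta\le16\bar\kappa^2/t_*$. By Jensen's inequality,
\begin{equation}\label{eq:regret}
\E\Delta\le4\,\Prob(t>t_*)+16\,\E\kappa(t)^2/t_* .
\end{equation}

\emph{Step 4: the two error terms.}
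Fix $\mu\in\Xi$. From $\|Y\|t=s\|\mu\|^2+\ip g\mu$ and $|t|\le1$ we get $|R_\mu t-s\|\mu\|^2|\le D$. Together with \eqref{eq:R}, this yields
\[
\alpha^2s-D/\alpha\le Rt\le s+D/\alpha .
\]
The upper bound and \eqref{eq:D} give $\Prob(t>t_*)\le4s^{-2}$. The lower bound gives
\[
R(t_*-t)\lesssim(1-\alpha)s+\sqrt{\log s}+D .
\]
For $t\le t_*$, the bound $\ell'\le s$ and \eqref{eq:kappa} imply
\[
\kappa(t)\le(t_*-t)\Big(1+\frac{st_*}{\ell(t)}\Big).
\]
By \eqref{eq:ell}, the last factor is at most $1+4/\alpha^2$ when $t\ge\alpha^2t_*/4$, and it is always at most $Cs^2$. The event $t<\alpha^2t_*/4$ forces $D\ge\alpha^3s/2$. By \eqref{eq:D}, it contributes at most $C/R^2$ to $\E\kappa(t)^2$. Hence
\[
\E\kappa(t)^2\lesssim\frac{(1-\alpha)^2s^2+\log s}{R^2}.
\]
Substituting into \eqref{eq:regret}, and using $t_*\ge s/R$ and $R\ge s$, we obtain $\E\Delta\lesssim\tau+(\log s)/s^2$.
\end{proof}

\section{Proof of Lemma \ref{lm:scale}}\label{app:scale}

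\begin{proof}
The rule $b$ guesses the length of $Y$ many times, runs $\cA$ on a noisier copy of each guess, and selects one of the outputs. Assume that $\cA$ has unit outputs. Put
\[
d=\sqrt{s^2-s'^2},\qquad c_1=\frac{s'}s,\qquad c_2=\frac ds,\qquad w=\frac{20}{\alpha}\cdot\frac{\sqrt{\log s}+\tau s}{R},\qquad J=\lceil s^4\rceil .
\]
Then $c_1^2+c_2^2=1$, $w\lesssim1$ and $wR\lesssim s$. Independently of $Y$, draw $g'\sim\cN(0,I_p)$ and i.i.d.\ variables $\xi_1,\dots,\xi_J$ uniform on $[-w,w]$. Using fresh randomness in each call, compute
\[
\beta_j=\cA\big(c_1e^{\xi_j}RU+c_2g'\big),\qquad Z=c_2RU-c_1g' .
\]
The rule $b$ returns a $\beta_{\hat\jmath}$ that maximizes $\ip{\beta_j}Z$. It is directional.

Fix $\mu\in\Xi$, and let $\cE$ be the event that $|\log(\|Y\|/R)|\le w/2$ and $\|g\|\le2R$. By \eqref{eq:R}, \eqref{eq:D} and Gaussian concentration, $\Prob(\cE^c)\lesssim s^{-2}$. Write $e^{\xi_j}RU=\lambda_jY$. Given $(Y,g')$, on the event $\cE$, the variables $\log\lambda_j$ are i.i.d.\ uniform on an interval of length $2w$. This interval contains $[-w/2,w/2]$ and is contained in $[-2w,2w]$.

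Let $E_j=\|\beta_j-\bar\mu\|$. For deterministic $\lambda$, let $\beta(\lambda)=\cA(c_1\lambda Y+c_2g')$ and $E(\lambda)=\|\beta(\lambda)-\bar\mu\|$. At $\lambda=1$ the input has law $\cN(s'\mu,I_p)$, so $\cR_\mu(\cA)=\frac12\|\mu\|\,\E E(1)^2$.

\emph{Step 1: some candidate is good.}
Let $\gamma=1/(Rs^2)$, which is at most $w/2$. On $\cE$, each index satisfies $|\log\lambda_j|\le\gamma$ with probability $\gamma/w\gtrsim s^{-3}$. So such an index exists except with probability $e^{-cs}$. For the first one, $\log\lambda_j$ is uniform on $[-\gamma,\gamma]$, whatever the value of $(Y,g')$.

For $|\log\lambda|\le\gamma$, the input $c_1\lambda Y+c_2g'$ has law $\cN(\lambda s'\mu,(c_1^2\lambda^2+c_2^2)I_p)$. Its Kullback--Leibler divergence from $\cN(s'\mu,I_p)$ is at most $C\gamma^2(s^2+p)=Cs^{-4}$. Pinsker's inequality and $E(\lambda)\le2$ give $\E E(\lambda)^2\le\E E(1)^2+Cs^{-2}$. Therefore
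\begin{equation}\label{eq:best}
\E\min_jE_j^2\le\E E(1)^2+Cs^{-2}.
\end{equation}

\emph{Step 2: the selection is accurate.}
For deterministic $\lambda$ with $|\log\lambda|\le2w$, put $g_\lambda=c_2g/\lambda-c_1g'$. This Gaussian vector is uncorrelated with $c_1\lambda g+c_2g'$, so it is independent of $\beta(\lambda)$. Its covariance is at most $e^{4w}I_p$. Hence, for a large enough $C$,
\[
\Prob\Big(|\ip{g_\lambda}{\beta(\lambda)-\bar\mu}|>C\sqrt{\log s}\,E(\lambda)\Big)\le s^{-6}.
\]
On $\cE$, the conditional density of $\log\lambda_j$ is at most twice the uniform density on $[-2w,2w]$. Integrating over $\lambda$ and taking a union bound over $j$, we find that with probability $1-O(s^{-2})$ the event $\cE$ holds and
\[
|\ip{g_{\lambda_j}}{\beta_j-\bar\mu}|\le C\sqrt{\log s}\,E_j\qquad\text{for all }j .
\]
Next, since $c_2Y=d\mu+c_2g$,
\[
Z-d\mu-g_{\lambda_j}=c_2(R-\|Y\|)U+c_2(1-1/\lambda_j)g .
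\]
On $\cE$ this vector has norm at most $Cc_2wR\lesssim\sqrt{\log s}+\tau d$. So, with probability $1-O(s^{-2})$,
\[
|\ip{Z-d\mu}{\beta_j-\bar\mu}|\le LE_j\quad\text{for all }j,\qquad\text{where }L=C(\sqrt{\log s}+\tau d).
\]
We also have $\ip{d\mu}{\beta_j-\bar\mu}=-d\|\mu\|E_j^2/2$. The inequality $\ip{\beta_{\hat\jmath}}Z\ge\ip{\beta_j}Z$ then gives
\[
\tfrac12d\|\mu\|\,(E_{\hat\jmath}^2-E_j^2)\le L(E_{\hat\jmath}+E_j),\qquad\text{so}\qquad E_{\hat\jmath}\le\min_jE_j+\frac{2L}{\alpha d}.
\]
Outside this event, $E_{\hat\jmath}\le2$. By \eqref{eq:best}, Minkowski's inequality and $d\le s$,
\[
(\E E_{\hat\jmath}^2)^{1/2}\le(\E E(1)^2)^{1/2}+C\big(\sqrt{\log s}/d+\tau\big).
\]
Multiplying by $\sqrt{\|\mu\|/2}$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:risk}}\label{app:risk}

We use Ky Fan's inequality \cite{fan} in the following form. Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $F:X\times X\to\R$ be lower semicontinuous in its first argument and concave in its second. Then some $\pi^*\in X$ satisfies
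\[
\sup_{\nu\in X}F(\pi^*,\nu)\le\sup_{\pi\in X}F(\pi,\pi).
\]

\begin{lemma}\label{lm:fan}
Let $L_\mu(\pi)$ denote either $\cR_\mu(\hat\beta_{N_\pi})$ or $\err_\mu(\hat\beta_{N_\pi})$, and let $h:\Xi\to\R$ be bounded and measurable. Suppose that $\int L_\mu(\pi)\,d\pi(\mu)\le\int h\,d\pi$ for every symmetric $\pi$. Then some symmetric $\pi^*$ satisfies $L_\mu(\pi^*)\le\frac12(h(\mu)+h(-\mu))$ for all $\mu\in\Xi$.
\end{lemma}

\begin{proof}
Let $X$ be the set of symmetric probability measures on $\Xi$, with the weak topology. It is convex, compact and metrizable. Put $F(\pi,\nu)=\int(L_\mu(\pi)-h(\mu))\,d\nu(\mu)$, which is affine in $\nu$.

For each $U$, the vector \eqref{eq:grad} is continuous in $\pi$. It is nonzero, since its inner product with $U$ is $qN_\pi(U)^q$. So $\hat\beta_{N_\pi}$ is continuous in $\pi$ for each $U$. Both $\|\mu\|-\ip\beta\mu$ and the test error $\Phi(-\ip\beta\mu/\rho)$ are bounded continuous functions of the unit vector $\beta$. By dominated convergence, $F$ is continuous in $\pi$.

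Ky Fan's inequality gives a $\pi^*$ with $F(\pi^*,\nu)\le0$ for all $\nu$. Take $\nu$ uniform on $\{\mu,-\mu\}$. Since $\hat\beta_{N_{\pi^*}}$ is an odd function of $U$, we have $L_\mu(\pi^*)=L_{-\mu}(\pi^*)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Regard $\cA$ as a rule at level $s'=\sqrt{n'}/\rho$, and let $b$ be the directional rule from Lemma \ref{lm:scale}. By Lemma \ref{lm:bayes}, we may apply Lemma \ref{lm:fan} with $h(\mu)=\cR_\mu(b)+C((\log n)/n+\tau)$. Let $N=N_{\pi^*}$. As $\cA$ is symmetric, every $\mu\in\Xi$ satisfies
\[
\cR_\mu(\hat\beta_N)\le(a+C\tau)^2+C\Big(\frac{\log n}n+\tau\Big),\qquad\text{where }a=\sqrt{\cR_\mu(\cA)}+C\sqrt{\frac{\log n}{n-n'}} .
\]
If $a\ge2$, the theorem is trivial because excess risks are at most $2$. Otherwise $(a+C\tau)^2\le a^2+C'\tau$. The term $(\log n)/n$ is absorbed by increasing the constant in $a$.
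\end{proof}

\section{Proof of Theorem \ref{thm:err}}\label{app:err}

\begin{proof}
By Lemma \ref{lm:fan}, it suffices to prove the statement about averages. Fix a symmetric $\pi$, let $\mu\sim\pi$, and write $\hat\beta=\hat\beta_{N_\pi}$. In this section $m=m(Y)$ and $\Sigma=\Sigma(Y)$ are the posterior mean and covariance of $\mu$ given $Y$. By sufficiency, they are also those given the whole sample. Put $\gamma=((\log s)/s)^{1/3}\asymp((\log^2n)/n)^{1/6}$.

\emph{Step 1: $\hat\beta$ is nearly the best linear rule.}
Let $\cA^*$ be the Bayes rule $Y\mapsto m/\|m\|$, with output $0$ if $m=0$. Feed it an observation at level $s'=s-\gamma$ instead of $s$. The law of the input changes by at most $\gamma/2$ in total variation, so the excess risk increases by at most $\gamma$. Moreover, $s^2-s'^2\ge s\gamma$ and $\sqrt{(\log s)/(s\gamma)}=\gamma$. Lemma \ref{lm:scale} therefore gives a directional rule whose excess risk exceeds that of $\cA^*$ at level $s$ by at most $C(\gamma+\tau)$. By Lemma \ref{lm:bayes},
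\begin{equation}\label{eq:lin}
\E\big[\|m\|-\ip{\hat\beta}m\big]\lesssim\gamma+\tau .
\end{equation}

\emph{Step 2: the posterior covariance is small in Frobenius norm.}
The Jacobian of $m(Y)$ is $s\Sigma$, which is bounded. Gaussian integration by parts in the direction $\mu$, followed by conditioning on $Y$, gives
\[
\E\big[\ip g\mu\,\|\mu-m\|^2\big]=-2s\,\E\big[(\mu-m)^\top\Sigma\mu\big]=-2s\,\E\|\Sigma\|_F^2 .
\]
The left side is at most $4$ in absolute value. Hence $\E\|\Sigma\|_F\le\sqrt{2/s}\lesssim\gamma$.

\emph{Step 3: nonlinear classifiers gain little.}
Given the sample, a test pair $(x,y)$ has $yx\sim Q=\int\cN(\mu,\rho^2I_p)\,\pi(d\mu\mid Y)$, independently of $y$. Let $\mu',\mu''$ be independent draws from the posterior, and put $H=\ip{\mu'-m}{\mu''-m}$. Then $|H|\le4$, $\E[H\mid Y]=0$ and $\E[H^2\mid Y]=\|\Sigma\|_F^2$. A Gaussian integral gives
\[
\chi^2\big(Q\,\|\,\cN(m,\rho^2I_p)\big)=\E[e^{H/\rho^2}\mid Y]-1\lesssim\|\Sigma\|_F^2 .
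\]
So the conditional test error of any classifier is within $C\|\Sigma\|_F$ of its error on the task with mean $m$. On that task, every classifier has error at least $\Phi(-\|m\|/\rho)$, and $\hat\beta$ has error $\Phi(-\ip{\hat\beta}m/\rho)$. Since $\Phi$ is Lipschitz, every algorithm $\cA$ satisfies
\[
\int\big(\err_\mu(\hat\beta)-\err_\mu(\cA)\big)\,d\pi(\mu)\lesssim\E\big[\|m\|-\ip{\hat\beta}m\big]+\E\|\Sigma\|_F\lesssim\gamma+\tau,
\]
by \eqref{eq:lin} and Step 2.
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

\begin{proof}
Regard $\cA$ as a rule at level $s'=\sqrt{n'}/\rho$ with unit output $\beta$.

\emph{Step 1: a net adapted to $\cA$.}
For $\mu\in\Xi_0$, let $d_\mu=(2\,\E_\mu\|\beta-\bar\mu\|^2)^{1/2}+1/s$, and let $B_\mu$ be the closed ball with center $\bar\mu$ and radius $d_\mu$. Markov's inequality gives $\Prob_\mu(\beta\in B_\mu)\ge1/2$.

Choose $\mu_1,\mu_2,\dots$ greedily. Among the tasks whose balls miss all balls chosen so far, take one whose radius is at most twice the infimum of their radii. All radii are at least $1/s$, so the process stops. Put $\cC=\{\pm\bar\mu_j\}$.

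Fix $\mu\in\Xi_0$, and write $D_\theta=\|\theta-\bar\mu\|$. The first chosen ball that meets $B_\mu$ has radius at most $2d_\mu$. So some $\theta_*\in\cC$ satisfies
\begin{equation}\label{eq:net}
D_{\theta_*}^2\le9d_\mu^2\lesssim\cR_\mu(\cA)+s^{-2}.
\end{equation}

\emph{Step 2: the net is locally small.}
For any $\nu\in\R^p$, the Cauchy--Schwarz inequality applied to the likelihood ratio gives
\[
\tfrac14\le\Prob_{\mu_j}(\beta\in B_{\mu_j})^2\le\Prob_\nu(\beta\in B_{\mu_j})\,e^{s'^2\|\mu_j-\nu\|^2}.
\]
The chosen balls are disjoint, so $\sum_je^{-s'^2\|\mu_j-\nu\|^2}\le4$. Apply this to $\nu=\pm u\bar\mu$ for each $u$ in the grid $\Gamma=\{1-i/s:i=0,1,\dots\}\cap[\alpha,1]$, which has at most $1+(1-\alpha)s$ points. For each $j$, some $u\in\Gamma$ satisfies $\|\mu_j\mp u\bar\mu\|\le\|\bar\mu_j\mp\bar\mu\|+1/s$. Hence
\[
\sum_{\theta\in\cC}e^{-2s'^2D_\theta^2}\le8e^2|\Gamma| .
\]
Let $z=\hat\mu-\mu=g/s$ and
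\[
\zeta=\max_{\theta\in\cC}\big(|\ip z{\theta-\bar\mu}|-\alpha D_\theta^2/8\big)_+ .
\]
Since $2s'^2\le\alpha^2s^2/128$, a union bound gives, for $u\ge0$,
\[
\Prob(\zeta>u)\le2\sum_{\theta\in\cC}\exp\Big(-\frac{\alpha^2s^2D_\theta^2}{128}-\frac{\alpha s^2u}8\Big)\le16e^2|\Gamma|\,e^{-\alpha s^2u/8}.
\]
In particular, $\E\zeta\lesssim\log(2|\Gamma|)/s^2$.

\emph{Step 3: the convex problem.}
With probability $1-O(s^{-2})$, both $\zeta$ and $|\ip z{\bar\mu}|$ are at most $\alpha/8$. We work on this event. Let $A=\ip{\hat\mu}{\bar\mu}-\varepsilon$, so that $3\alpha/8\le A+\zeta\le\|\mu\|-\alpha/4$. For every $\theta\in\cC$,
\begin{align*}
\ip\theta{\hat\mu}-\varepsilon&=A-\|\mu\|D_\theta^2/2+\ip z{\theta-\bar\mu}\\
&\le A+\zeta-(\|\mu\|-\alpha/4)D_\theta^2/2\\
&\le(A+\zeta)(1-D_\theta^2/2)=(A+\zeta)\ip\theta{\bar\mu}.
\end{align*}
The first line also gives $\ip{\theta_*}{\hat\mu}-\varepsilon\ge A-\zeta-D_{\theta_*}^2$.

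The dual $N^*$ is the gauge of the convex hull of $\cC$. So any solution of \eqref{eq:at} can be written as $\hat\beta=\sum_\theta w_\theta\theta$, with $w_\theta\ge0$ and $\sum_\theta w_\theta=N^*(\hat\beta)$. Since $\theta_*$ is feasible and $N^*(\theta_*)\le1$,
\[
A-\zeta-D_{\theta_*}^2\le\ip{\hat\beta}{\hat\mu}-\varepsilon N^*(\hat\beta)=\sum_\theta w_\theta\big(\ip\theta{\hat\mu}-\varepsilon\big)\le(A+\zeta)\ip{\hat\beta}{\bar\mu}.
\]
Therefore $1-\ip{\hat\beta}{\bar\mu}\le8(2\zeta+D_{\theta_*}^2)/(3\alpha)$. Taking expectations and using \eqref{eq:net} proves the bound. The constraint set entered only through the feasibility of $\theta_*$ and the bound $\|\hat\beta\|\le1$, which proves the last claim.
\end{proof}

\section{Proof of Corollary \ref{cor:rep}}

\begin{proof}
Regard $G/\sqrt T$ as a single task of unit length in $\R^{pT}$. The matrix $[\hat\mu_1,\dots,\hat\mu_T]/\sqrt T$ has the law of its empirical mean from $nT$ examples. After division by $T$, Step 1 of Algorithm \ref{alg:joint} becomes \eqref{eq:at} for the variable $[\beta_1,\dots,\beta_T]/\sqrt T$, with radius $1/2$. Its constraint set is a closed subset of the unit ball that contains $\Xi_0=\mathcal G_K/\sqrt T$. Since $\|G\|_F^2=T$, we have
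\[
\frac{T}{K^2r}\le\sigma_r(G)^2\le\sigma_1(G)^2\le\frac{K^2T}r .
\]

Let $n'=\lfloor n/512\rfloor$, and define a learner $\cA$ as follows. Compute $\tilde W$ from $n'$ examples per task. Project the empirical means of $n'$ further examples per task onto the columns of $\tilde W$, call the result $\tilde G$, and output $\tilde G/\|\tilde G\|_F$. Then
\[
\E\|\tilde G-G\|_F^2\le\sigma_1(G)^2\,\E\|\sin\Theta(\tilde W,B)\|_F^2+rT\rho^2/n' .
\]
Normalizing $\tilde G/\sqrt T$ at most doubles its distance to $G/\sqrt T$. By sufficiency, $\cA$ is equivalent to a learner for the stacked task with $2n'T\le nT/256$ examples. Theorem \ref{thm:fixed} with $\alpha=1$, together with $\|\hat G\|_F^2\le T$, gives
\[
\frac1T\,\E\|\hat G-G\|_F^2\le2\Big(1-\frac{\E\ip{\hat G}G}T\Big)\lesssim\frac{K^2}r\,\E\|\sin\Theta(\tilde W,B)\|_F^2+\frac rn .
\]
Let $P$ be the projection onto the columns of $\hat W^{adv}$. Since $P\hat G$ is a best approximation of $\hat G$ of rank $r$,
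\[
\sigma_r(G)\,\|\sin\Theta(\hat W^{adv},B)\|_F\le\|(I-P)G\|_F\le\|(I-P)\hat G\|_F+\|\hat G-G\|_F\le2\|\hat G-G\|_F .
\]
The last two displays and the lower bound on $\sigma_r(G)$ prove the claim.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\begin{proof}
(a) Write $\R^p=\R v_1\oplus H_2\oplus H_3$ as an orthogonal sum, with $\|v_1\|=1$, $\dim H_2=\lfloor0.12s^2\rfloor$ and $\dim H_3=\lfloor s^4\rfloor$. For $i=1,2$, let $\pi_i$ be the law of $\mu=a_iv_1+b_i\omega_2+c_i\omega_3$. Here $\omega_2,\omega_3$ are independent uniform unit vectors in $H_2,H_3$, the constant $c_i$ makes $\|\mu\|=1$, and
\[
(a_1,b_1^2)=(0.2,\ 0.04),\qquad(a_2,b_2^2)=(0.7,\ 0.24).
\]
Write $\hat\mu=z_1v_1+z_2v_2+z_3v_3$, with unit vectors $v_2\in H_2$, $v_3\in H_3$ and with $z_2,z_3\ge0$. Under either prior, $v_2$ and $v_3$ are uniform, independent of each other, and independent of $(z_1,z_2,z_3)$. Under $\pi_i$,
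\[
z_1=a_i+O_P(1/s),\qquad z_2=\sqrt{b_i^2+0.12}+O_P(1/s),\qquad z_3=s+O_P(1/s).
\]
The limits of $z_2$ are $0.4$ and $0.6$. Also $\ip\mu{v_2}\to b_i^2/\sqrt{b_i^2+0.12}$ and $\ip\mu{v_3}\to0$ in probability.

By rotation invariance, the posterior mean lies in the span of $v_1,v_2,v_3$. By bounded convergence, it is within $o(1)$ in $L_1$ of $m_i$, where
\[
m_1=0.2v_1+0.1v_2,\qquad m_2=0.7v_1+0.4v_2 .
\]
So every learner has $\E\ip\beta\mu=\E\ip\beta{m_i}+o(1)$ under $\pi_i$.

Let $\cA_n$ output the direction of the James--Stein estimate $z_1v_1+(z_2-0.12/z_2)v_2$. This learner is symmetric, and $\E\ip\beta\mu\to\|m_i\|$ under both priors. The same limits hold if it is computed from $n-o(n)$ examples.

Suppose that (a) fails for every $c>0$. Along a subsequence there are then seminorms and radii with $\cR_\mu(\hat\beta_{N,\varepsilon})\le\cR_\mu(\cA_n)+o(1)$, uniformly in $\mu$. Averaging over $\pi_i$ gives $\E\ip{\hat\beta_{N,\varepsilon}}{m_i}\to\|m_i\|$. Hence
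\begin{equation}\label{eq:forced}
\hat\beta_{N,\varepsilon}-m_i/\|m_i\|\to0\quad\text{in probability under }\pi_i,\qquad i=1,2 .
\end{equation}
Couple the empirical means $\hat\mu^{(1)}$ and $\hat\mu^{(2)}$ under the two priors so that they share $v_2$ and $v_3$. Then $\hat\mu^{(2)}-\hat\mu^{(1)}=0.5v_1+0.2v_2+o_P(1)$. Adding the optimality inequalities in \eqref{eq:at} for the two corresponding solutions gives
\[
\ip{\hat\beta^{(2)}-\hat\beta^{(1)}}{\hat\mu^{(2)}-\hat\mu^{(1)}}\ge0 .
\]
By \eqref{eq:forced}, the left side tends in probability to $\frac1{10}\big(43/\sqrt{65}-12/\sqrt5\big)$. This is negative, because $5\cdot43^2=9245<9360=65\cdot12^2$. We have reached a contradiction.

(b) Delete $H_3$ and change $a_2$ to $0.3$. Now $p\asymp n$, and the two signal strengths $\sqrt{0.08}$ and $\sqrt{0.33}$ lie in $[1/4,1]$. Use the same learner $\cA_n$. If (b) fails, the argument above gives \eqref{eq:forced} for $\hat\beta_N$ along a subsequence, with
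\[
m_1=0.2v_1+0.1v_2,\qquad m_2=0.3v_1+0.4v_2 .
\]
These vectors are not parallel.

The rule $\hat\beta_N$ is directional, so it is a function of the independent variables $v_2$ and $X=s(z_1/z_2-1/2)$. Under $\pi_i$ we have $z_2=2a_i+O_P(1/s)$. Given $z_2$, the variable $X$ is therefore Gaussian, with mean $O_P(1)$ and with variance $z_2^{-2}\to(2a_i)^{-2}$. So under both priors the density of $X$ is bounded below on $[0,1]$ by a positive constant. By \eqref{eq:forced}, when $v_2$ is uniform and $X$ is uniform on $[0,1]$, the vector $\hat\beta_N$ approaches both $m_1/\|m_1\|$ and $m_2/\|m_2\|$ in probability. This is impossible.
\end{proof}

\end{document}
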